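\documentclass[10pt]{article}
\usepackage{times}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\equals}{\stackrel{\mathrm{def}}{=}}
\newcommand{\tup}{t_{\mathrm{up}}}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof of the Exact Global-EDF Schedulability Test for Periodic Constrained-Deadline Tasks on Identical Multiprocessors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goossens and Meumeu Yomsi gave an exact schedulability test for periodic constrained-deadline tasks under preemptive global-EDF on identical processors, in discrete time and with ties broken in the same way in every hyperperiod. We give a short, self-contained proof of their test. It rests on the remark that the worst-case schedule, delayed by one hyperperiod, is a schedule of the same system in which the first jobs require no work. The proof also shows that the second of the two conditions of the test is redundant.
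\end{abstract}

\section{Introduction}\label{sec:intro}

A periodic task system releases infinitely many jobs, each of which may need less than its worst-case execution time (WCET). To validate it by simulation, one must know which scenario to simulate and when to stop. For constrained-deadline tasks under Earliest Deadline First (EDF) on one CPU, the classical stopping time is $O_{\max}+2P$, where $O_{\max}$ is the largest offset and $P$ the hyperperiod~\cite{LM80}. On several CPUs, the global-EDF schedule can take much longer to settle. Goossens and Meumeu Yomsi~\cite{GY10} showed, in discrete time and for tie-breaking that repeats every hyperperiod, that one may give every job its WCET and stop at
\[
\tup \equals O_{\max}+(C_\tau+1)P,
\]
where $C_\tau$ is the sum of the WCETs. The system is schedulable exactly when (i) no deadline is missed in $[0,\tup)$ and (ii) the configurations at $\tup-P$ and $\tup$ agree.

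\paragraph{Related work.} Leung~\cite{Leung89} had carried the bound $O_{\max}+2P$ over to multiprocessors, but it fails for global-EDF~\cite{BC07,GY10}. The proof of the correct test in~\cite{GY10} combines a counting argument with three properties, each of which has a proof of its own.
\begin{itemize}
\renewcommand{\labelitemi}{$\triangleright$}
\item \emph{Predictability:} shortening jobs causes no deadline miss. This is due to Ha and Liu~\cite{HL94}, whose induction over priorities was corrected in~\cite{CG09}.
\item \emph{Monotonicity:} a task is never further advanced at $t+P$ than at $t$. This is proved in~\cite{GY10} by infinite descent, following Cucu and Goossens (see~\cite[Lemma~2]{CG08}). The uniprocessor version goes back to~\cite{LM80}.
\item \emph{Periodicity:} a valid schedule eventually has period $P$. Cucu and Goossens derive this from a pigeonhole argument on system states together with monotonicity~\cite[Theorem~3]{CG08}.
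\end{itemize}
Later work refines the interval for fixed-job-priority (FJP) schedulers~\cite{NYG13}, gives a different interval for all deterministic memoryless schedulers~\cite{GGC16}, and computes exact tardiness for pseudo-harmonic tasks~\cite{AA21}.

\paragraph{This research.} We prove the test of~\cite{GY10} with the same hypotheses and the same $\tup$, without using any earlier result. We compare the worst-case schedule with its copy delayed by $P$, and regard that copy as an execution of the \emph{same} jobs in which the first ones have length zero. Monotonicity is then a special case of predictability, which takes a few lines to prove. Periodicity reduces to the fact that two executions which meet stay together. The infinite descent and the periodicity theorem are thus no longer needed. We also find that (i) implies (ii), and as a by-product we obtain a test whose number of hyperperiods depends only on the $m-1$ largest WCETs, where $m$ is the number of CPUs.

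Some ingredients are borrowed. The count of one unit of work per hyperperiod is that of~\cite{GY10}. The induction step of Lemma~\ref{lem:pred} is the reasoning used for monotonicity in~\cite{CG08}. Comparing a monotone system with a copy started at another time is a familiar idea in queueing theory, due to Loynes~\cite{Loynes62}.

\paragraph{Paper organization.} Section~\ref{sec:model} recalls the model. Section~\ref{sec:def} proves predictability and introduces the delayed schedule. Section~\ref{sec:test} proves the test and its by-product, and Section~\ref{sec:concl} sums up.

\section{System model}\label{sec:model}

The model is that of~\cite{GY10}. In particular, time is discrete, and all task parameters and execution requirements are non-negative integers.

\subsection{Task specifications}

A system $\tau$ of $n$ independent tasks runs on $m\ge1$ identical CPUs. Task $\tau_i$ has offset $O_i$, WCET $C_i$, period $T_i\ge 1$ and relative deadline $D_i\le T_i$. It releases a job at each of the instants $O_i, O_i+T_i, O_i+2T_i,\ldots$ A job $J$ of $\tau_i$ released at $r(J)$ has deadline $d(J)\equals r(J)+D_i$ and requires between $0$ and $C_i$ units of work. We write
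\[
O_{\max}\equals\max_i O_i,\qquad P\equals\operatorname{lcm}\{T_1,\ldots,T_n\},\qquad C_\tau\equals\sum_i C_i .
\]
For a job $J$, let $J^+$ be the job of the same task released at $r(J)+P$. Jobs not of the form $J^+$ are called \emph{initial}. They are the first $P/T_i$ jobs of each task $\tau_i$, so all of them are released at or before $O_{\max}+P-1$.

\subsection{Scheduler specifications}

The jobs are ranked by a fixed total priority order. In each slot $[t,t+1)$, the $m$ highest-ranked jobs that are released and unfinished (all of them, if there are fewer) receive one unit of work each. Preemption and migration are free. As in~\cite{GY10}, the order is \emph{request-dependent}: if $J$ outranks $K$, then $J^+$ outranks $K^+$. The converse follows because the order is total.

Global-EDF is the case where earlier deadlines rank higher, with any request-dependent tie-breaker, such as the task index. We never use the link between priorities and deadlines, so everything below holds for any FJP scheduler of the kind just described.

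\section{Definitions and properties}\label{sec:def}

We describe an execution by the remaining work of every job, whether released or not.

\begin{definition}[Run]
Give each job $J$ of each task $\tau_i$ a requirement $c(J)\in\{0,\ldots,C_i\}$. The resulting \emph{run} $x=(x_t)_{t\in\mathbb Z}$ is defined by $x_t(J)=c(J)$ for $t\le0$ and
\begin{equation}\label{eq:rule}
x_{t+1}(J)=
\begin{cases}
x_t(J)-1 & \text{if $J$ is active at $t$ and fewer than $m$ jobs active at $t$ outrank it,}\\
x_t(J) & \text{otherwise,}
\end{cases}
\end{equation}
where $J$ is \emph{active} at $t$ if $r(J)\le t$ and $x_t(J)>0$. In the first case, $J$ is \emph{executed} at $t$. The \emph{worst-case run} $w$ is the run in which every job requires its WCET.
\end{definition}

\begin{definition}[Schedulability]
A run $x$ \emph{meets} the deadline of $J$ if $x_{d(J)}(J)=0$. The system is \emph{schedulable} if every run meets every deadline.
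\end{definition}

Rule~\eqref{eq:rule} treats a late job like any other. This choice is harmless: all ways of handling late jobs give the same schedule up to the first miss, so they agree on whether and when that miss occurs.

\begin{definition}[Configuration and backlog]
The \emph{configuration} at $t\ge O_{\max}$ is $(e_{1,t},\ldots,e_{n,t})$, where $e_{i,t}\equals C_i-w_t(J)$ for the last job $J$ of $\tau_i$ with $r(J)\le t$. The \emph{backlog} at $t\in\mathbb Z$ is the non-negative integer
\[
B(t)\equals\sum_{J:\,r(J)\le t}w_t(J).
\]
\end{definition}

\begin{lemma}[Predictability, cf.~\cite{HL94}]\label{lem:pred}
Every run $x$ satisfies $x_t(J)\le w_t(J)$ for all $t$ and $J$.
\end{lemma}

\begin{proof}
This holds for $t\le0$. Assume it at $t$ for all jobs. The values are integers and drop by at most one per slot, so it suffices to consider a job $J$ with $x_t(J)=w_t(J)$ that is executed at $t$ in $w$. This job is also active in $x$. By the induction hypothesis, every job active in $x$ is active in $w$, so fewer than $m$ of them outrank $J$. Hence $J$ is executed at $t$ in $x$ too.
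\end{proof}

\begin{lemma}[Delayed run]\label{lem:delay}
Let $v_t(J^+)\equals w_{t-P}(J)$ for every job $J$, and let $v_t$ be zero on the initial jobs. Then $v$ is the run in which the initial jobs require nothing and all other jobs require their WCET.
\end{lemma}

\begin{proof}
The values for $t\le0$ are the stated requirements. Initial jobs are never active in $v$, and $J^+$ is active at $t$ in $v$ exactly when $J$ is active at $t-P$ in $w$. Since $J\mapsto J^+$ preserves the priority order, rule~\eqref{eq:rule} for $w$ at $t-P$ gives rule~\eqref{eq:rule} for $v$ at $t$.
\end{proof}

\section{Exact schedulability test}\label{sec:test}

The plan is to show that the backlog keeps growing until $v$ and $w$ coincide, whereas it stays bounded while deadlines are met. We start with two observations.

\paragraph{Observation 1.} If $v_t=w_t$, then $v_s=w_s$ for all $s\ge t$, because both runs obey~\eqref{eq:rule}.

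\paragraph{Observation 2.} If $w$ meets all deadlines in $[0,t]$, then each task has at most one job active at $t$ in $w$, and so $B(t)\le C_\tau$. Indeed, since $D_i\le T_i$, each job is due no later than the next release of its task.

\begin{lemma}\label{lem:growth}
Let $k\ge1$ and $t\ge O_{\max}+kP-1$ be integers. If $v_t\ne w_t$, then
\[
B(t)>B(t-P)>\cdots>B(t-kP),
\]
and in particular $B(t)\ge k$.
\end{lemma}

\begin{proof}
Let $s\in\{t,t-P,\ldots,t-(k-1)P\}$. By Observation~1, $v_s\ne w_s$. As $s\ge O_{\max}+P-1$, a job released after $s$ is not initial, so it still has its whole WCET left in both runs. Therefore $v_s$ and $w_s$ differ on a job released by time $s$. Moreover $v_s\le w_s$ on every job, by Lemmas~\ref{lem:pred} and~\ref{lem:delay}. Together with the definition of $v$, this gives
\[
B(s)>\sum_{J:\,r(J)\le s}v_s(J)=\sum_{J:\,r(J)\le s-P}w_{s-P}(J)=B(s-P).\qedhere
\]
\end{proof}

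\paragraph{Exact Schedulability Test (Goossens and Meumeu Yomsi~\cite{GY10}).}
Let the tasks and the scheduler be as in Section~\ref{sec:model}, and let $\tup=O_{\max}+(C_\tau+1)P$. Then $\tau$ is schedulable if and only if
\begin{itemize}
\item[(i)] the worst-case run meets all deadlines in $[0,\tup)$, and
\item[(ii)] the configurations at $\tup-P$ and $\tup$ are equal.
\end{itemize}

\begin{proof}
Schedulability implies (i) by definition. It is therefore enough to show that (i) implies both (ii) and schedulability.

Assume (i), and let $t=\tup-1$. Observation~2 gives $B(t)\le C_\tau$, so Lemma~\ref{lem:growth} with $k=C_\tau+1$ forces $v_t=w_t$. By Observation~1,
\begin{equation}\label{eq:merged}
w_s=v_s\qquad\text{for all } s\ge t.
\end{equation}
If $J$ is the last job of $\tau_i$ released by $\tup-P$, then $J^+$ is the last one released by $\tup$, and \eqref{eq:merged} gives $w_{\tup}(J^+)=w_{\tup-P}(J)$. This is (ii).

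Suppose that $w$ misses a deadline, and let $d$ be the earliest one missed. Then $d>t$ by (i), so by~\eqref{eq:merged} the late job is also unfinished at $d$ in $v$. It is thus of the form $J^+$, and $w_{d-P}(J)=v_d(J^+)>0$. So $w$ misses the earlier deadline $d(J)=d-P$, a contradiction. Hence $w$ meets every deadline, and by Lemma~\ref{lem:pred} so does every run.
\end{proof}

This completes the proof of the test, and shows that (ii) need not be checked. Lemma~\ref{lem:growth} has a further consequence. Let $U\equals\sum_i C_i/T_i$, and let $L$ be the sum of the $m-1$ largest WCETs (of all of them if $n<m$).

\begin{corollary}\label{cor:short}
Let the tasks and the scheduler be as in Section~\ref{sec:model}, and let $t'\equals O_{\max}+(L+2)P$. Then $\tau$ is schedulable if and only if $U\le m$ and the worst-case run meets all deadlines in $[0,t')$.
\end{corollary}

\begin{proof}
For $t\ge O_{\max}+P-1$, each task $\tau_i$ releases exactly $P/T_i$ jobs in $(t-P,t]$, so
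\begin{equation}\label{eq:balance}
B(t)-B(t-P)=UP-\bigl(\text{work executed by $w$ in }[t-P,t)\bigr).
\end{equation}
That work is at most $mP$. If $U>m$, then $B$ is unbounded and, by Observation~2, a deadline is missed. Both conditions are therefore necessary.

Now assume both, let $t=t'-1$, and suppose that $v_t\neq w_t$. For each $s\in[t-P,t)$, Observation~1 gives $v_s\ne w_s$, so $B(s)\ge L+1$ by Lemma~\ref{lem:growth}. The jobs active at $s$ in $w$ belong to distinct tasks by Observation~2, so there are at least $m$ of them. Thus all CPUs are busy throughout $[t-P,t)$, and \eqref{eq:balance} gives $B(t)\le B(t-P)$, contrary to Lemma~\ref{lem:growth}. Hence $v_t=w_t$ and \eqref{eq:merged} holds for this $t$. The last paragraph of the previous proof then applies, with $t'$ in place of $\tup$.
\end{proof}

We have $t'\le\tup$ whenever at least $m$ tasks have a positive WCET, and for $m=1$ we recover the classical $O_{\max}+2P$. The busy-interval argument is the one Leung~\cite{Leung89} tried to apply at $O_{\max}+P$, and the proof shows that it becomes valid $L$ hyperperiods later. Bounding the pending work at an instant when a CPU is idle is standard in tardiness analysis (see, e.g.,~\cite{AA21}). We do not claim that $t'$ always improves on the intervals of~\cite{NYG13,GGC16}.

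\section{Conclusion}\label{sec:concl}

For periodic constrained-deadline tasks on identical CPUs, in discrete time and with request-dependent priorities, the test of Goossens and Meumeu Yomsi follows from one comparison between runs and one count. Applied to an arbitrary run, the comparison justifies simulating only the worst case. Applied to the delayed run, it shows that the backlog grows in every hyperperiod until the schedule repeats, which tells us when the simulation may stop.

\end{document}
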